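# A short proof of Kusuoka's error estimate for Monte Carlo pricing of Bermuda type derivatives

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X=\{X(n)\}_{n=0}^N$ be a Markov chain on $\mathbb R^D$ with transition kernels $p_n$. Write $\nu_n$ for the law of $X(n)$, and put $P_nf(x)=\int f(y)p_n(x,dy)$. Let $g_0,\dots,g_N$ be measurable payoff functions, with $g_n(X(n))$ integrable for $n\ge1$. In Kusuoka [6], $X(n)$ is the solution of an SDE at the exercise date $T_n$ and $g_n=g(T_n,\cdot)$, but only the Markov property will be needed. Relations between functions of the state at date $n$ are understood $\nu_n$-a.e.

The value functions of the Bermuda type derivative are given by

$$
v_N=g_N,\qquad v_n=g_n\vee P_nv_{n+1},\quad n=0,\dots,N-1.
$$

Exercise before date $N$ will be considered only on measurable sets $D_n\subset\mathbb R^D$ with the following property.

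**(A1)** $P_nv_{n+1}\ge g_n$ outside $D_n$, for $n=0,\dots,N-1$.

One may always take $D_n=\mathbb R^D$. For nonnegative payoffs one may take $D_n=\{g_n>0\}$.

As in [6], we study the method of Longstaff and Schwartz [7] with a fresh sample at each date. Let $X_{n,\ell}$, for $0\le n<N$ and $1\le\ell\le L_n$, be independent copies of the path $X$. Let $\psi_n=(\psi_{n,1},\dots,\psi_{n,K_n})$ be a vector of measurable functions on $\mathbb R^D$.

Start from $H_N=1$. Once $H_{n+1},\dots,H_N$ are known, let $Y_{n+1}(w)$ be the payoff they produce along a path $w$:

$$
Y_{n+1}(w)=g_\sigma(w(\sigma)),\qquad \sigma=\min\{m\ge n+1;\ H_m(w(m))>0\}.
$$

Let $\tilde a_n$ be any minimizer of

$$
F_n(a)=\frac1{L_n}\sum_{\ell=1}^{L_n}\bigl|Y_{n+1}(X_{n,\ell})-a\cdot\psi_n(X_{n,\ell}(n))\bigr|^2\,1_{D_n}(X_{n,\ell}(n)),\qquad a\in\mathbb R^{K_n},
$$

chosen as a measurable function of the paths $X_{m,\ell}$, $m\ge n$. Put $H_n=g_n-\tilde a_n\cdot\psi_n$ on $D_n$, and $H_n=-1$ elsewhere. The holder exercises at the first date at which $H_n(X(n))>0$.

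The main theorem of [6], Theorem 4 there, assumes (A1), linear independence of the $\psi_{n,k}$, and finite fourth moments. It bounds the truncated mean square error of $\tilde a_n$ by $C/L_n$, and it controls the growth of the pricing error from one date to the next. We give a short proof under these assumptions, with an explicit $C$. In the copy of [6] used here, the second assertion is displayed without its sampling error term. We include that term, and Remark 4 shows that it cannot be omitted.

The proof in [6] inverts the empirical Gram matrix, estimates the perturbation of the inverse on a good event, and bounds the probabilities of two exceptional events. Cohen, Davenport and Leviatan [2] treat least squares with bounded basis functions. They centre the normal equations at the best approximation, as we shall, and they also split into a good and a bad event. Closest to our argument is the deterministic inequality of Kuchibhotla, Brown, Buja and Cai [5, Theorem 2.1], whose upper bound is finite when the empirical Gram matrix is close enough to its mean.

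Inequality (1) below comes from the same identity as theirs. The simplification is to divide by $1\vee|\delta|$ instead of solving for the error $\delta$. This produces exactly the truncated error that the theorem asks for, and bounds it on *every* sample by the norms of two centred averages. No random matrix is inverted, no exceptional event or tail estimate is needed, and singular samples require no separate treatment.

For the variant that reuses one sample at all dates, which we do not treat, see the limit theorems of Clément, Lamberton and Protter [1] and the Vapnik–Chervonenkis bounds of Egloff [4] and Zanger [8]. None of the cited results is used in our proofs.

## 2 Preliminary Results

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and $\|Z\|_p=E[|Z|^p]^{1/p}$.

**Lemma 1** *Let $(\phi,Y)$ be a random element of $\mathbb R^K\times\mathbb R$ with finite fourth moments, and let $(\phi_\ell,Y_\ell)$, $\ell=1,\dots,L$, be independent copies. Suppose that the smallest eigenvalue $\lambda$ of $G=E[\phi\phi^{\mathsf T}]$ is positive. Let $\bar a$ minimize $E[|Y-a\cdot\phi|^2]$, and let $\tilde a$ be any measurable minimizer of $\sum_\ell|Y_\ell-a\cdot\phi_\ell|^2$. Then*

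$$
\bigl\|1\wedge|\tilde a-\bar a|\bigr\|_2\le\frac{\|\phi\|_4^2}{\lambda\sqrt L}\Bigl(1+\frac{2\|Y\|_4}{\sqrt\lambda}\Bigr).
$$

**Proof.** Put

$$
\delta=\tilde a-\bar a,\qquad
\hat G=\frac1L\sum_{\ell=1}^L\phi_\ell\phi_\ell^{\mathsf T},\qquad
\xi=\frac1L\sum_{\ell=1}^L(Y_\ell-\bar a\cdot\phi_\ell)\phi_\ell .
$$

The normal equations for $\bar a$ and $\tilde a$ read $E[\xi]=0$ and $\hat G\delta=\xi$. Hence

$$
\lambda|\delta|\le|G\delta|=|\xi+(G-\hat G)\delta|\le\bigl(|\xi|+|G-\hat G|\bigr)(1\vee|\delta|).
$$

Since $|\delta|/(1\vee|\delta|)=1\wedge|\delta|$, this says

$$
\lambda\,(1\wedge|\delta|)\le|\xi|+|G-\hat G|. \tag{1}
$$

Both $\xi$ and $G-\hat G$ are averages of $L$ centred i.i.d. terms, so

$$
\sqrt L\,\|G-\hat G\|_2\le\|\phi\|_4^2,\qquad
\sqrt L\,\|\xi\|_2=\|(Y-\bar a\cdot\phi)\phi\|_2\le\|Y\|_4\|\phi\|_4+|\bar a|\,\|\phi\|_4^2 .
$$

We have $\sqrt\lambda\le\|\phi\|_2\le\|\phi\|_4$. Also $\sqrt\lambda\,|\bar a|\le\|\bar a\cdot\phi\|_2\le\|Y\|_4$, because $\bar a\cdot\phi$ is an orthogonal projection of $Y$. Thus $\sqrt L\,\|\xi\|_2\le2\lambda^{-1/2}\|Y\|_4\|\phi\|_4^2$, and taking $L^2$ norms in (1) gives the claim. ∎

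The next lemma is a scalar form of [6, Lemma 2(1)]. Its proof is the usual comparison of a plug-in decision with the optimal one, as in [3, Theorem 2.2].

**Lemma 2** *Let $g,p,q,r\in\mathbb R$. Put $u=g$ if $g>r$, and $u=q$ otherwise. Then*

$$
|u-g\vee p|\le|q-p|+|q-r|.
$$

**Proof.** We have $u=g\vee q$ unless $g$ lies between $q$ and $r$, and in that case $|u-g\vee q|\le|q-g|\le|q-r|$. Now add $|g\vee q-g\vee p|\le|q-p|$. ∎

## 3 Main Result

Besides (A1), we impose two conditions for $n=0,\dots,N-1$.

**(A2)** The functions $\psi_{n,1},\dots,\psi_{n,K_n}$ are linearly independent in $L^2(D_n;\nu_n)$. Equivalently, the smallest eigenvalue $\lambda_n$ of $\int_{D_n}\psi_n\psi_n^{\mathsf T}d\nu_n$ is positive.

**(A3)** $\displaystyle\int_{D_n}|\psi_n|^4d\nu_n<\infty$, and $\displaystyle c=\Bigl\|\max_{1\le m\le N}|g_m(X(m))|\Bigr\|_4<\infty$.

In [6] the last condition is written with the sum of the payoffs in place of the maximum. The two forms are equivalent, the sum being read with absolute values when payoffs can be negative.

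Let $U_n(x)$ be the expected payoff of the exercise rule $H_n,\dots,H_N$ for the chain started from $x$ at date $n$, the simulated paths being held fixed. Then $U_N=g_N$. With the simulated paths still fixed, the Markov property gives

$$
U_n=1_{\{H_n>0\}}g_n+1_{\{H_n\le0\}}P_nU_{n+1},\qquad
E[Y_{n+1}(X)\mid X(n)]=(P_nU_{n+1})(X(n)). \tag{2}
$$

Write $\|\cdot\|_{\nu_n}$ for the norm of $L^2(\nu_n)$. By (2) and (A3), $\|P_nU_{n+1}\|_{\nu_n}\le c$. So by (A2) the function

$$
\bar F_n(a)=\int_{D_n}|P_nU_{n+1}-a\cdot\psi_n|^2d\nu_n
$$

has a unique minimizer $\bar a_n$. The approximation error and the sampling error at date $n$ are

$$
\alpha_n=\inf_a\bar F_n(a)^{1/2},\qquad
\beta_n=\Bigl(\int_{D_n}|(\tilde a_n-\bar a_n)\cdot\psi_n|^2d\nu_n\Bigr)^{1/2}.
$$

**Theorem 3** *Under (A1)–(A3), the following hold for $n=0,\dots,N-1$ and all sample sizes $L_0,\dots,L_{N-1}\ge1$.*

*(1) With $C_n=\lambda_n^{-2}(1+2c\lambda_n^{-1/2})^2\int_{D_n}|\psi_n|^4d\nu_n$,*

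$$
E\bigl[1\wedge|\tilde a_n-\bar a_n|^2\bigr]\le\frac{C_n}{L_n}.
$$

*(2) For every outcome of the simulation,*

$$
\|U_n-v_n\|_{\nu_n}\le\|U_{n+1}-v_{n+1}\|_{\nu_{n+1}}+(\alpha_n^2+\beta_n^2)^{1/2}.
$$

*In particular, the last term may be replaced by $\alpha_n+\beta_n$.*

**Proof.** (1) Condition on the paths $X_{m,\ell}$ with $m>n$. This fixes $Y_{n+1}$, $U_{n+1}$ and $\bar a_n$, while the $X_{n,\ell}$ remain independent copies of $X$. Apply Lemma 1 to

$$
\phi=1_{D_n}(X(n))\,\psi_n(X(n)),\qquad Y=1_{D_n}(X(n))\,Y_{n+1}(X).
$$

The empirical sum of squares is $L_nF_n(a)$. By the second formula in (2), $E[|Y-a\cdot\phi|^2]-\bar F_n(a)$ does not depend on $a$. So we may take $\tilde a=\tilde a_n$ and $\bar a=\bar a_n$. Since $\lambda=\lambda_n$ and $\|Y\|_4\le c$, the bound holds conditionally, and hence in expectation.

(2) Evaluate

$$
g=g_n,\qquad p=P_nv_{n+1},\qquad q=P_nU_{n+1},\qquad r=\tilde a_n\cdot\psi_n
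$$

at a point $x$. If $x\in D_n$, then $v_n(x)=g\vee p$, and $U_n(x)$ is the number $u$ of Lemma 2. If $x\notin D_n$, then $v_n(x)=p$ by (A1), and $U_n(x)=q$. Therefore

$$
|U_n-v_n|\le|P_n(U_{n+1}-v_{n+1})|+1_{D_n}|P_nU_{n+1}-\tilde a_n\cdot\psi_n|.
$$

Take norms in $L^2(\nu_n)$. The first term on the right has norm at most $\|U_{n+1}-v_{n+1}\|_{\nu_{n+1}}$, by Jensen's inequality. The second has norm $(\alpha_n^2+\beta_n^2)^{1/2}$, because $P_nU_{n+1}-\bar a_n\cdot\psi_n$ is orthogonal to each $\psi_{n,k}$ in $L^2(D_n;\nu_n)$. ∎

**Remark 4** The proof of assertion (2) uses no property of $\tilde a_n$. So if $H_n$ is formed with the exact coefficients $\bar a_n$, it gives

$$
\|U_n-v_n\|_{\nu_n}\le\|U_{n+1}-v_{n+1}\|_{\nu_{n+1}}+\alpha_n. \tag{3}
$$

Our copy of [6] shows the same symbol for $\tilde a_n$ and $\bar a_n$ in the statement of the theorem. It displays assertion (2) in the form (3), with the integral in $\alpha_n$ extended to $\mathbb R^D$. For the simulated coefficients $\tilde a_n$ that inequality is false, as the following example shows.

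Let $N=2$, and let $X(n)$ be a standard one-dimensional Brownian motion at time $n$. Take $g(t,x)=2-t+(t-1)x$, so that $g_1=1$ and $g_2(x)=x$. Let $D_0=D_1=\mathbb R$, $K_0=K_1=1$, $\psi_0=1$ and $\psi_1(x)=x$. Conditions (A1)–(A3) hold. Since $U_2=v_2$ and $P_1U_2=\psi_1$, the right side of (3) vanishes for $n=1$.

Given the values $X_{1,\ell}(1)$, the variable $\tilde a_1-1$ is Gaussian with positive variance, so $\tilde a_1\ne1$ almost surely. Then $H_1(x)=1-\tilde a_1x$ has constant sign near $x=1$. On a neighbourhood of $1$, therefore, either $U_1(x)\equiv1$ or $U_1(x)\equiv x$, whereas $v_1(x)=1\vee x$. Hence $\|U_1-v_1\|_{\nu_1}>0$ almost surely, for every $L_1$.

We end with the counterpart of [6, Corollary 5]. Let $\varphi_n$ be a vector whose components form an orthonormal basis of the span of the $\psi_{n,k}$ in $L^2(D_n;\nu_n)$, and put $d_n=(\int_{D_n}|\varphi_n|^4d\nu_n)^{1/2}$.

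**Corollary 5** *Under (A1)–(A3), for $n=0,\dots,N-1$,*

$$
E\bigl[1\wedge\|U_n-v_n\|_{\nu_n}^2\bigr]^{1/2}
\le E\bigl[1\wedge\|U_{n+1}-v_{n+1}\|_{\nu_{n+1}}^2\bigr]^{1/2}
+\frac{(1+2c)\,d_n}{\sqrt{L_n}}+E[1\wedge\alpha_n^2]^{1/2}.
$$

**Proof.** A change of basis, with the corresponding change of coefficients, leaves $H_n$, $U_n$, $\alpha_n$ and $\beta_n$ unchanged. We may therefore take $\psi_n=\varphi_n$. Then $\lambda_n=1$, $\beta_n=|\tilde a_n-\bar a_n|$ and $C_n^{1/2}=(1+2c)d_n$. Apply the nondecreasing subadditive function $t\mapsto1\wedge t$ to Theorem 3(2), and then use Minkowski's inequality and Theorem 3(1). ∎
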